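\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Distributed $Q$-Learning with Sharp Network-Level Guarantees\\ for Dynamically Decoupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The agents of a large network are often coupled only through a cost that penalizes their disagreement along the edges of a graph. For identical linear agents with unknown dynamics, the distributed $Q$-learning theorem of Alemzadeh and Mesbahi gives convergence to the regulator of an isolated agent. The network cost of that regulator can exceed the optimum by a factor proportional to the number of agents. We show that a change of the local reward removes nearly all of this loss. For independent zero-mean initial states, our algorithm converges to the best communication-free controller. With unit edge weights, this controller costs at most $27/25$ times the centralized optimum, for every plant and every graph. The constant is attained on a triangle. With $r$ rounds of communication and edge weights at most $w$, the algorithm again converges to the best admissible controller, and the worst-case relative loss is $\Theta(\min\{w(r+1)^{-3},(r+1)^{-1}\})$. For unrestricted weights the worst-case loss is exactly $1/(r+1)$, or exactly $1/(2r+1)$ if the initial covariances are equal. An example in closed form illustrates the results.
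\end{abstract}

%=================================
\section{INTRODUCTION}
\label{sec:intro}

Vehicle formations and robot teams consist of many copies of one system, each moving on its own while contributing to a shared objective. The optimal controller for such a team generally feeds every state to every agent. A distributed design gives up most of this information, and one would like to know how much performance is lost. The question is most pressing when the controller is learned from data, because a guarantee that depends on an unknown plant cannot be evaluated in advance.

Model-based design for identical agents rests on diagonalizing the graph Laplacian \cite{fax,borrelli}. Building on $Q$-learning for the Linear Quadratic Regulator (LQR) \cite{bradtke}, Alemzadeh and Mesbahi \cite{am} proposed a model-free scheme for this class. Their main theorem assumes stabilizing initial gains and persistent excitation. It states that, for a sufficiently long data window per iteration, each gain converges to the LQR gain of a single agent. This limit does not depend on the graph, and the theorem does not bound its network cost. Later data-driven methods take the coupling into account. The method of \cite{d3pi} learns a controller that is optimal for a completed subgraph and extends it to a stabilizing, generally suboptimal, controller for the network. The method of \cite{jing} uses a hierarchical approximation based on clusters.

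The strongest general comparisons with centralized control that we know show exponential decay of the loss in the communication radius \cite{shin,zhang,zhou}. They allow coupled dynamics. However, their constants depend on stability margins of the plant, on the norms of the cost matrices, and on the growth or size of the graph, so they give no uniform guarantee at a fixed radius. Other results treat mean-field coupling \cite{huang} or identify problems whose optimal gain is exactly decentralized \cite{mccurdy}. Worst-case cost ratios were used in \cite{langbort,farokhi} to measure the effect of limited \emph{model} information. We use the same yardstick for limited \emph{state} information.

We strengthen the theorem of \cite{am} in three respects. First, the limit of our algorithm is optimal for the expected network cost among all policies with the same information, including nonlinear and randomized ones. Second, this limit is within an explicit factor of the centralized optimum, and the factor does not depend on the plant, its dimension, or the size and degrees of the graph. We prove matching lower bounds. Third, an agent with $n$ states and $m$ inputs needs $n+m$ transitions in total and no stabilizing initial gain.

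The second point is the main contribution, and to our knowledge it is new. The other two adapt known ideas. Splitting a structured problem according to the source of the disturbance is standard \cite{lamperski,wang}. Off-policy $Q$-learning from one batch appears in \cite{lopez}, data-based closed-loop matrices in \cite{depersis}, and experiments of length $n+m$ in \cite{waarde}.

Notation is fixed in \S\ref{sec:math} and the problem in \S\ref{sec:setup}. The algorithm, the theorems and their proofs are in \S\ref{sec:DQL}. An example follows in \S\ref{sec:example}, and \S\ref{sec:conclusion} lists open questions.

%=================================
\section{Mathematical Preliminaries}
\label{sec:math}

We write $[x;u]$ for stacked vectors or matrices, $\otimes$ for the Kronecker product, $\succeq$ for the semidefinite order, $e_j$ for a coordinate vector, and $\mathbf 1_U$ for the indicator vector of a set $U$. A matrix is \emph{Schur} if its spectral radius is less than one.

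Let $\mathcal G=(\cV,\cE)$ be a simple undirected graph on $N$ nodes, with edge weights $0<w_{ij}\le w$, degrees $d_i=\sum_j w_{ij}$, and Laplacian $\cL$. Distances count edges and ignore weights. For an integer $r\ge0$, let $\cB_j$ be the set of nodes within distance $r$ of $j$, and let $\cL_j$ be the principal submatrix of $\cL$ indexed by $\cB_j$. The diagonal of $\cL_j$ retains the full degrees, so $\cL_j=d_j$ when $r=0$. We write its spectral decomposition as $\cL_j=\sum_\lambda\lambda\Pi_{j,\lambda}$. Functions of symmetric matrices are defined spectrally.

We use Wilson's theorem \cite{wilson} in the following form. In a finite connected weighted graph with a distinguished node $\partial$, begin with the tree $\{\partial\}$. Visit the other nodes in any fixed order. From each node not yet in the tree, run the random walk with transition probabilities proportional to the weights until it hits the tree, and add its loop erasure to the tree. The resulting spanning tree has probability proportional to the product of its edge weights.

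%=================================
\section{Problem Setup}
\label{sec:setup}

\subsection{Distributed LQR Problem}

The agents obey
\[
x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t,\qquad i\in\cV,
\]
where $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are unknown. The cost of a policy $\pi$ is
\begin{equation}
\label{eq:cost}
J(\pi)=\E\sum_{t\ge0}\Big[\sum_{i}\big(x_t^{(i)\top}Qx_t^{(i)}+u_t^{(i)\top}Ru_t^{(i)}\big)
+\sum_{\{i,j\}\in\cE}w_{ij}\big(x^{(i)}_t-x^{(j)}_t\big)^{\top}S\big(x^{(i)}_t-x^{(j)}_t\big)\Big].
\end{equation}
Thus the stacked state has weight $I\otimes Q+\cL\otimes S$. The cost matrices are known and satisfy $0\preceq S\preceq Q$ and $R\succ0$. The pair $(A,B)$ is controllable and $(A,Q^{1/2})$ is detectable.\footnote{Detectability makes the LQR gain stabilizing. If $Q\succ0$, then $S\preceq Q$ can always be arranged by rescaling the edge weights. A discount factor $\gamma$ is covered by replacing $(x_t,u_t)$ with $\gamma^{t/2}(x_t,u_t)$ and $(A,B)$ with $\sqrt\gamma(A,B)$; stability then refers to the scaled system.} The weight $(\cL+I)\otimes Q$ of \cite{am} is the case $S=Q$, $w_{ij}=1$.

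The cost of a structured controller depends on the law of the initial state. We assume that the $x_0^{(i)}$ are independent, with mean zero and arbitrary finite covariances $\Sigma_i$ that need not be known. The case $\Sigma_i=I$ is the usual $\mathcal H_2$ criterion. Proposition~\ref{prop:any} treats arbitrary initial states.

A policy is \emph{$r$-local} if every $u^{(i)}_t$ is a measurable function of $(x_0^{(j)})_{j\in\cB_i}$ and of a shared random seed independent of the initial states. Since the dynamics are decoupled, this covers every controller that exchanges state information in at most $r$ synchronous rounds, at prescribed times and with messages of any size. The case $r=0$ covers every controller in which an agent uses only its own history, including the limit in \cite{am}.

Let $J_r$ be the infimum of $J$ over $r$-local policies, and let $J^*$ be the infimum without information constraints. In both infima the policy may depend on the true plant and on the whole graph.

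\subsection{Centralized $Q$-Learning}

For $\lambda\ge0$, consider one agent with weights $(Q+\lambda S,R)$. Value iteration for its $Q$-function $[x;u]^\top H[x;u]$ starts from $P_0(\lambda)=0$ and reads
\begin{equation}
\label{eq:vi}
\begin{gathered}
H=\diag(Q+\lambda S,R)+[A\ \ B]^\top P_k(\lambda)[A\ \ B],\\
K_k(\lambda)=-H_{22}^{-1}H_{21},\qquad P_{k+1}(\lambda)=H_{11}+H_{12}K_k(\lambda).
\end{gathered}
\end{equation}
The following facts are classical \cite{anderson}. The optimal $k$-step cost from $x$ is $x^\top P_k(\lambda)x$. The iterates converge to limits $P(\lambda)$ and $K(\lambda)$, and $F=A+BK(\lambda)$ is Schur. The least infinite-horizon cost over all input sequences is $x^\top P(\lambda)x$, and $u=K(\lambda)x$ attains it. The convergence is geometric, because the derivative of the map $P_k\mapsto P_{k+1}$ at its limit is $Y\mapsto F^\top YF$.

In this notation, the limit in \cite{am} is $K(0)$.

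%=================================
\section{Distributed $Q$-learning}
\label{sec:DQL}

\subsection{Distributed $Q$-function}

We first determine which $Q$-functions the agents should learn. Put $F_k(\lambda)=A+BK_k(\lambda)$, and let $\pi_k$ be the $r$-local policy
\begin{equation}
\label{eq:policy}
u_t^{(i)}=K_k(d_i)x_t^{(i)}+\sum_{j\in\cB_i}\sum_{\lambda}[\Pi_{j,\lambda}]_{ij}\big(K_k(\lambda)-K_k(d_i)\big)F_k(\lambda)^tx_0^{(j)}.
\end{equation}
For $r=0$ the sum vanishes. Agent $i$ then uses a static gain, learned with the reward $x^\top(Q+d_iS)x+u^\top Ru$.

\begin{lemma}
\label{lem:value}
Let $f_j(\lambda)=\tr(P(\lambda)\Sigma_j)$. Then
\begin{equation}
\label{eq:value}
J_r=\sum_j[f_j(\cL_j)]_{jj},\qquad J^*=\sum_j[f_j(\cL)]_{jj}.
\end{equation}
The policy $\pi_k$ is stabilizing for all large $k$, and $J(\pi_k)\to J_r$ geometrically.
\end{lemma}

\begin{proof}
Take an $r$-local policy of finite cost. Since $R\succ0$, its inputs, and hence its states, are square integrable. For such a random vector $y$, put $y^{[j]}=\E[y\mid x_0^{(j)}]-\E y$. By independence, these maps are orthogonal projections onto mutually orthogonal subspaces. By Bessel's inequality, $J$ is at least the sum over $j$ of the expected costs of the stacked trajectories $(x_t^{[j]},u_t^{[j]})$.

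The $j$th trajectory obeys the dynamics and starts from $e_j\otimes x_0^{(j)}$. If $i\notin\cB_j$, then $u^{(i)}_t$ is independent of $x_0^{(j)}$, so this trajectory vanishes at agent $i$. Its state weight is therefore $I\otimes Q+\cL_j\otimes S$. An orthonormal eigenbasis of $\cL_j$ splits it into single-agent trajectories. The one belonging to an eigenpair $(\lambda,v)$ has weights $(Q+\lambda S,R)$ and starts from $v_jx_0^{(j)}$, so its expected cost is at least $v_j^2f_j(\lambda)$. Summing gives $J_r\ge\sum_j[f_j(\cL_j)]_{jj}$.

Under $\pi_k$, induction on $t$ gives
\[
[x_t^{(i)};u_t^{(i)}]=\sum_{j\in\cB_i}\sum_\lambda[\Pi_{j,\lambda}]_{ij}\,[I;K_k(\lambda)]\,F_k(\lambda)^tx_0^{(j)}.
\]
For large $k$, the finitely many matrices $F_k(\lambda)$ and $F_k(d_i)$ are Schur, so the closed loop is a cascade of stable systems. Terms with different $j$ are uncorrelated, and terms with the same $j$ and different $\lambda$ lie in orthogonal eigenspaces. Hence
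\[
J(\pi_k)=\sum_j\sum_\lambda[\Pi_{j,\lambda}]_{jj}\tr(V_k(\lambda)\Sigma_j),
\]
where $V_k(\lambda)$ is the cost matrix of the gain $K_k(\lambda)$ for the weights $(Q+\lambda S,R)$. A cost matrix is a smooth function of a stabilizing gain, so $V_k(\lambda)\to P(\lambda)$ geometrically. This proves the claims about $J_r$. The same argument with every $\cB_j$ replaced by $\cV$ gives $J^*$.
\end{proof}

The next lemma removes the plant from the comparison of $J_r$ with $J^*$. It uses the functions
\[
g_s(\lambda)=\frac{1+\lambda}{1+s+\lambda},\qquad s>0,
\]
which are familiar from L\"owner's representation of operator monotone functions.

\begin{lemma}
\label{lem:transfer}
Let $\lambda_1,\dots,\lambda_p\ge0$ and $\theta_1,\dots,\theta_p\in\mathbb R$. If $\sum_i\theta_ig_s(\lambda_i)\ge0$ for all $s>0$, then $\sum_i\theta_iP(\lambda_i)\succeq0$.
\end{lemma}

\begin{proof}
Fix an initial state $x$ and a horizon $k$. As a function of the input sequence $u$, the $k$-step cost is $\alpha(u)+(1+\lambda)\beta(u)$, where $\alpha$ has weights $(Q-S,R)$ and $\beta$ has weights $(S,0)$. The quadratic $\alpha$ is nonnegative and strictly convex. An invertible affine change of variables, independent of $\lambda$, therefore gives $\alpha=\alpha_0+\|v\|^2$ and $\beta=\|c+Dv\|^2$, with $\alpha_0\ge0$. After a singular value decomposition of $D$, padded with zeros to be square, the cost has the form
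\begin{equation}
\label{eq:svd}
\alpha_0+\sum_l\big[v_l^2+(1+\lambda)(c_l+\sigma_lv_l)^2\big].
\end{equation}
Minimizing over $v$ yields
\[
x^\top P_k(\lambda)x=\alpha_0+\sum_l\frac{c_l^2(1+\lambda)}{1+\sigma_l^2(1+\lambda)}.
\]
This is a nonnegative combination of functions $g_s$ and of the limits $1=\lim_{s\to0}g_s$ and $1+\lambda=\lim_{s\to\infty}sg_s$. Hence $\sum_i\theta_i\,x^\top P_k(\lambda_i)x\ge0$. Now let $k\to\infty$.
\end{proof}

\subsection{Main Results}

Algorithm~\ref{alg:main} carries out \eqref{eq:vi} on one batch of local data.

\begin{algorithm}[H]
\caption{Distributed $Q$-learning with radius $r$, at agent $i$}
\label{alg:main}
\begin{algorithmic}[1]
\State From any state $x_0$, apply $M=n+m$ independent standard Gaussian inputs
\State Store $Z=[z_0\ \cdots\ z_{M-1}]$, where $z_t=[x_t;u_t]$, and $X=[x_1\ \cdots\ x_M]$
\State Let $\Lambda_i$ consist of $d_i$ and the eigenvalues of $\cL_j$, $j\in\cB_i$; set $P_0(\lambda)=0$ for $\lambda\in\Lambda_i$
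\For{$k=0,1,\dots$ and each $\lambda\in\Lambda_i$}
\State Solve $Z^\top HZ=Z^\top\diag(Q+\lambda S,R)Z+X^\top P_k(\lambda)X$ for $H$
\State $K_k(\lambda)=-H_{22}^{-1}H_{21}$ and $P_{k+1}(\lambda)=H_{11}+H_{12}K_k(\lambda)$
\State $F_k(\lambda)=XZ^{-1}[I;K_k(\lambda)]$
\EndFor
\State \textbf{Output} at iteration $k$: the policy \eqref{eq:policy}
\end{algorithmic}
\end{algorithm}

Line 5 is the Bellman equation evaluated on the data. As in \cite{am}, the data are noise free and the agents may share one exploration signal. A learned policy is evaluated by \eqref{eq:cost}, from fresh initial states. For $r=0$, an agent needs to know only its own degree. For $r\ge1$, it needs the weighted edges incident to nodes within distance $2r$, which can be collected once beforehand. Define
\[
\psi_w(d)=1+\frac{wd}{\big(1+d+\sqrt{1+d+w}\big)^2},\qquad
\varepsilon_r(w)=\min\Big\{\frac{w}{4(r+1)^3},\ \frac1{r+1}\Big\}.
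\]

\begin{theorem}
\label{thm:main}
Under the assumptions of \S\ref{sec:setup}, for every $r\ge0$ and with probability one, Algorithm~\ref{alg:main} is well defined, $\pi_k$ is stabilizing for all large $k$, and $J(\pi_k)\to J_r$ geometrically. The limit satisfies the following bounds.
\begin{enumerate}
\item[(a)] $J_0\le\max_i\psi_w(d_i)\,J^*$. In particular, if all edge weights are at most one, then
\[
J_0\le\frac{27}{25}\,J^*.
\]
\item[(b)] $J_r\le(1+\varepsilon_r(w))\,J^*$.
\item[(c)] If $\Sigma_1=\dots=\Sigma_N$, then $J_r\le\big(1+\frac1{2r+1}\big)J^*$ for all edge weights.
\end{enumerate}
\end{theorem}

The proof uses two lemmas on graphs. For $\tau>0$, let
\[
G_j=[(\tau I+\cL)^{-1}]_{jj},\qquad \hat G_j=[(\tau I+\cL_j)^{-1}]_{jj},\qquad E(y)=y^\top(\tau I+\cL)y.
\]
Then
\begin{equation}
\label{eq:var}
1/G_j=\min\{E(y):y_j=1\},\qquad 1/\hat G_j=\min\{E(y):y_j=1,\ y=0\text{ outside }\cB_j\}.
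\end{equation}
In particular, $0<\hat G_j\le G_j\le1/\tau$.

\begin{lemma}
\label{lem:cubic}
For every $j$, $\ G_j-\hat G_j\le\dfrac{w\,(1-\tau G_j)}{\tau^2(r+1)^3}$.
\end{lemma}

\begin{proof}
If no node is at distance $r+1$ from $j$, then $G_j=\hat G_j$. Otherwise let $h=(\tau I+\cL)^{-1}e_j/G_j$. Since $\tau I+\cL$ is a nonsingular $M$-matrix, $h$ is positive on the component of $j$ and zero elsewhere. Also $h_j=1$. Put $\mu=\sum_{v\ne j}h_v$. Summing the entries of $(\tau I+\cL)h=e_j/G_j$ gives $\tau(1+\mu)=1/G_j$.

Let $\chi\in\mathbb R^N$ with $\chi_j=1$. We use the classical ground-state identity
\[
(\chi_uh_u-\chi_vh_v)^2=(\chi_u^2h_u-\chi_v^2h_v)(h_u-h_v)+h_uh_v(\chi_u-\chi_v)^2.
\]
Summing over edges and using the equation for $h$, we find for the entrywise product $\chi h$ that
\begin{equation}
\label{eq:gs}
E(\chi h)=\frac1{G_j}+\sum_{\{u,v\}\in\cE}w_{uv}h_uh_v(\chi_u-\chi_v)^2.
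\end{equation}
Let $\mu_l>0$ be the sum of $h$ over the nodes at distance $l$ from $j$, for $0\le l\le r+1$, and put $\Omega=\sum_{l=0}^r(\mu_l\mu_{l+1})^{-1}$. Choose $\chi$ to depend only on this distance, to drop by $\delta_l=(\Omega\mu_l\mu_{l+1})^{-1}$ from distance $l$ to $l+1$, and to vanish outside $\cB_j$. The drops add up to one. Since the graph is simple, the last sum in \eqref{eq:gs} is at most $w\sum_l\delta_l^2\mu_l\mu_{l+1}=w/\Omega$. The H\"older and Cauchy--Schwarz inequalities give
\[
(r+1)^3\le\Omega\Big(\sum_{l=0}^r\sqrt{\mu_l\mu_{l+1}}\Big)^2\le\Omega\,(1+\mu)\mu.
\]
By \eqref{eq:var}, it follows that
\[
G_j-\hat G_j\le G_j^2\Big(\frac1{\hat G_j}-\frac1{G_j}\Big)\le\frac{wG_j^2\,\mu(1+\mu)}{(r+1)^3}=\frac{w}{\tau^2(r+1)^3}\cdot\frac{\mu}{1+\mu}.
\]
Finally, $\mu/(1+\mu)=1-\tau G_j$.
\end{proof}

The second lemma does not involve $w$. Its proof starts from the known interpretation of $\tau G_j$ through random rooted forests \cite{chebotarev,avena}.

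\begin{lemma}
\label{lem:forest}
For every $j$, $\ \tau(G_j-\hat G_j)\le(1-\tau G_j)/(r+1)$. Moreover,
\[
\sum_j\tau(G_j-\hat G_j)\le\frac1{2r+1}\sum_j(1-\tau G_j).
\]
\end{lemma}

\begin{proof}
Join a new node $\partial$ to every node by an edge of weight $\tau$. Draw a spanning tree with probability proportional to the product of its weights, and delete $\partial$. This leaves a spanning forest of $\mathcal G$. Each of its trees has one \emph{root}, the node that was joined to $\partial$. Let $T_j$ be the tree containing $j$, and let $|T_j|$ be its number of nodes. All edges at $\partial$ have the same weight, so given the unrooted forest, the root of $T_j$ is uniform on $T_j$.

Let $j\in U\subseteq\cV$, and let $\phi_v$ be the probability that the walk started at $v\in U$ first leaves $U$ by the step $j\to\partial$. Conditioning on the first step gives $(\tau I+\cL_U)\phi=\tau e_j$, where $\cL_U$ is the principal submatrix on $U$. Thus $\phi_j=\tau G_j$ for $U=\cV$, and $\phi_j=\tau\hat G_j$ for $U=\cB_j$.

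Running Wilson's algorithm with $j$ first shows that $\PP(j\text{ is a root})=\tau G_j$. Now run it with all nodes outside $\cB_j$ first and $j$ next. If $j$ is already in the tree when its turn comes, then $T_j\not\subseteq\cB_j$. Otherwise the walk from $j$ stops no later than its first exit from $\cB_j$, and $j$ becomes a root only if that exit is the step $j\to\partial$. Hence $\PP(j\text{ is a root},\,T_j\subseteq\cB_j)\le\tau\hat G_j$. Subtracting and using the uniformity of the root, we obtain
\begin{equation}
\label{eq:forest}
\tau(G_j-\hat G_j)\le\E\,\frac{\mathbf 1\{T_j\not\subseteq\cB_j\}}{|T_j|},\qquad 1-\tau G_j=\E\,\frac{|T_j|-1}{|T_j|}.
\end{equation}
If $T_j\not\subseteq\cB_j$, then $|T_j|-1\ge r+1$. This proves the first claim.

For the second, we sum \eqref{eq:forest} tree by tree. It suffices to show that in a tree $T\subseteq\mathcal G$ with $\nu$ nodes, the number $\nu'$ of nodes $j$ with $T\not\subseteq\cB_j$ satisfies
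\[
(2r+1)\nu'\le\nu(\nu-1).
\]
This is clear if $\nu\ge2r+2$. If $T$ has diameter $\Delta\le r$, then $\nu'=0$. In the remaining case $r<\Delta\le\nu-1\le2r$. Let $v_0,\dots,v_\Delta$ be a longest path of $T$. Every node of $T$ is within distance $\max\{l,\Delta-l\}$ of $v_l$, since otherwise there would be a longer path. So the nodes $v_l$ with $\Delta-r\le l\le r$ are not counted in $\nu'$. There are $2r+1-\Delta\ge2r+2-\nu$ of them. Hence $\nu'\le2\nu-2r-2$, and
\[
\nu(\nu-1)-(2r+1)(2\nu-2r-2)=(\nu-2r-1)(\nu-2r-2)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $Z$ is invertible, following the idea of \cite{waarde}. Suppose $z_0,\dots,z_{t-1}$ are linearly independent, with span $W$, and $t<n+m$. Assume that $[x_t;u]\in W$ for every $u$. Then $W=\mathcal X\times\mathbb R^m$, where $\mathcal X=\operatorname{span}(x_0,\dots,x_{t-1})$ contains $x_t$. Hence $[A\ \ B]W=\operatorname{span}(x_1,\dots,x_t)\subseteq\mathcal X$. So $\mathcal X$ is $A$-invariant and contains the range of $B$. Controllability gives $\mathcal X=\mathbb R^n$, which contradicts $t<n+m$.

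Thus some input extends the independent family at each step. For every $x_0$, $\det Z$ is therefore a nonzero polynomial in the inputs, and it is nonzero almost surely. Since $X=[A\ \ B]Z$, the algorithm then reproduces \eqref{eq:vi}, and Lemma~\ref{lem:value} gives stability and convergence.

For the bounds, fix $s>0$ and put $\tau=1+s$. Then
\[
[g_s(\cL)]_{jj}=1-sG_j,\qquad[g_s(\cL_j)]_{jj}=1-s\hat G_j.
\]
For a constant $\rho$, the expression $\rho[f(\cL)]_{jj}-[f(\cL_j)]_{jj}$ is a fixed linear combination of finitely many values of $f$ on $[0,\infty)$. By Lemmas~\ref{lem:value} and~\ref{lem:transfer}, the bound $J_r\le\rho J^*$ follows once
\begin{equation}
\label{eq:goal}
1-s\hat G_j\le\rho\,(1-sG_j)\qquad\text{for all }j\text{ and all }s>0.
\end{equation}
If the covariances are equal, then all $f_j$ coincide, and the sum of \eqref{eq:goal} over $j$ is enough.

(a) Let $r=0$, $a=1+d_j$ and $b=a+w$. Then $1-s\hat G_j=a/(a+s)$. In the first minimum of \eqref{eq:var}, discard the edges not incident to $j$ and minimize over each neighbor separately. This gives\footnote{For $\tau=w=1$ this is the known bound $G_j\le2/(2+d_j)$ on the diagonal of the forest matrix $(I+\cL)^{-1}$.}
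\begin{equation}
\label{eq:star}
\frac1{G_j}\ge\tau+\sum_i\frac{\tau w_{ij}}{\tau+w_{ij}}\ge\frac{\tau(b+s)}{\tau+w},
\qquad\text{so}\qquad 1-sG_j\ge\frac{b+as}{(1+s)(b+s)}.
\end{equation}
Since $(a+s)(b+as)=s(a+\sqrt b)^2+a(s-\sqrt b)^2$, we conclude that
\begin{equation}
\label{eq:ratio}
\frac{1-s\hat G_j}{1-sG_j}\le1+\frac{s(a-1)(b-a)}{(a+s)(b+as)}\le1+\frac{(a-1)(b-a)}{(a+\sqrt b)^2}=\psi_w(d_j).
\end{equation}
With $y=\sqrt{1+d+w}$ we have $\psi_w(d)-1=w(y^2-1-w)/(y^2+y-w)^2$. The derivative in $y$ has the sign of $(y+1)(1+w+y-y^2)$. For $w=1$ the maximum is at $y=2$, that is, at $d=2$, and $\psi_1(2)=27/25$.

(b) We have $s/\tau^2\le1/4$, $s\le\tau$, and $0\le1-\tau G_j\le1-sG_j$. Lemmas~\ref{lem:cubic} and~\ref{lem:forest} therefore give $s(G_j-\hat G_j)\le\varepsilon_r(w)(1-sG_j)$. This is \eqref{eq:goal} with $\rho=1+\varepsilon_r(w)$.

(c) In the same way, the second claim of Lemma~\ref{lem:forest} gives the sum of \eqref{eq:goal} over $j$ with $\rho=1+1/(2r+1)$.
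\end{proof}

\begin{remark}
The double sum in equation (1) of \cite{am} counts each edge twice, whereas its compact form counts each edge once. Under the first reading, $w_{ij}=2$ and the degrees are even. The function $\psi_2$ has a single peak, between $2$ and $4$, and $\psi_2(2)>\psi_2(4)$. The constant $27/25$ is then replaced by $\psi_2(2)=(9-3\sqrt5)/2<1.146$.
\end{remark}

The next theorem shows that the bounds are sharp. Since it concerns $J_r$, it limits every $r$-local design, even one that knows the plant.

\begin{theorem}
\label{thm:sharp}
The following statements hold already for $n=m=2$ and $S=Q$.
\begin{enumerate}
\item[(a)] On every complete graph with all weights equal to $w$, some plant with equal covariances attains equality in the first bound of Theorem~\ref{thm:main}(a). On the triangle with unit weights, it has $J_0=\frac{27}{25}J^*$.
\item[(b)] For all $w>0$ and $r\ge0$, some instance with equal covariances and all weights equal to $w$ has $J_r/J^*\ge1+\varepsilon_r(w)/120$.
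\item[(c)] For unrestricted weights, $\sup J_r/J^*=1+\frac1{r+1}$. Over instances with equal covariances, the supremum is $1+\frac1{2r+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the state $[\xi;\eta]$, the input $[v;v']$, and
\begin{equation}
\label{eq:test}
\xi_{t+1}=v'_t,\qquad\eta_{t+1}=\xi_t+v_t,\qquad Q=S=\diag(0,1),\qquad R=sI.
\end{equation}
Here $B$ is invertible and $A$ is nilpotent, so our assumptions hold. Unless stated otherwise, $\Sigma_j=\diag(1,0)$ for all $j$. It is optimal to set all inputs other than $v_0$ to zero, so
\[
f_j(\lambda)=\min_v\{(1+\lambda)(1+v)^2+sv^2\}=sg_s(\lambda).
\]
With $\tau=1+s$, Lemma~\ref{lem:value} gives $J_r=s\sum_j(1-s\hat G_j)$ and $J^*=s\sum_j(1-sG_j)$.

(a) By symmetry, the first minimizer in \eqref{eq:var} is constant outside $j$. The discarded edges contribute nothing, and \eqref{eq:star} holds with equality. The choice $s=\sqrt b$ gives equality in \eqref{eq:ratio}.

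(b) Let $\ell=r+1$, $s=1$, $\tau=2$ and $p=\lceil16\ell^2/w\rceil$. Arrange $2\ell$ groups of $p$ nodes in a row, and join all pairs of nodes in consecutive groups. Fix $j$. Some group $U$ lies $\ell$ positions from the group of $j$, so $U\subseteq O=\cV\setminus\cB_j$. With $\Gamma=(\tau I+\cL)^{-1}$, the Schur complement formula and the Cauchy--Schwarz inequality give
\[
G_j-\hat G_j=\Gamma_{jO}\Gamma_{OO}^{-1}\Gamma_{Oj}\ge\frac{(e_j^\top\Gamma\mathbf 1_U)^2}{\mathbf 1_U^\top\Gamma\mathbf 1_U}.
\]
The vector $\tau\Gamma\mathbf 1_U$ is nonnegative and constant on groups. Its values $h_1,\dots,h_{2\ell}$ satisfy
\[
\tau h_l+wp\sum_{l':\,|l'-l|=1}(h_l-h_{l'})=\tau\,\mathbf 1\{\text{group }l\text{ is }U\}.
\]
Adding all these equations gives $\sum_lh_l=1$. Adding the first $l$ gives $|h_l-h_{l+1}|\le\tau/(wp)\le1/(8\ell^2)$. Hence every $h_l$ lies in $[\frac1{4\ell},\frac3{4\ell}]$, and
\[
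G_j-\hat G_j\ge\frac{(4\ell)^{-2}}{\tau p\cdot3/(4\ell)}=\frac1{24\ell p}.
\]
Since $J^*\le N$, we get $J_r/J^*-1\ge1/(24\ell p)$. Finally, $24\ell p\le384\ell^3/w+24\ell\le120/\varepsilon_r(w)$.

(c) The upper bounds are in Theorem~\ref{thm:main}. For the lower bounds, take a path on $N$ nodes with weights $w\to\infty$. Then $G_j\to1/(\tau N)$. If $\cB_j\ne\cV$, then $\cL_j/w$ is a fixed positive definite matrix, so $\hat G_j\to0$. For such $j$, letting $w\to\infty$ and then $s\to\infty$ gives
\[
\frac{1-s\hat G_j}{1-sG_j}\longrightarrow\frac N{N-1}.
\]
For $N=2r+2$ this applies to every $j$, which settles the case of equal covariances. For $N=r+2$ it applies to an endpoint $j$, and we set $\Sigma_i=0$ for $i\neq j$.
\end{proof}

\begin{remark}
A controller that senses its $r$-hop neighborhood at every step can implement \eqref{eq:policy} if it has memory, so the upper bounds also hold for that larger class. For $r\ge1$, the optimality statement and the lower bounds concern $r$-local policies only. For a fixed plant, a fixed family of graphs and large $r$, the exponential estimates of \cite{shin,zhang,zhou} can be smaller than $\varepsilon_r(w)$.
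\end{remark}

Two hypotheses remain to be examined: identical agents and independent initial states. The following propositions give the exact worst-case factor when either one is dropped.

\begin{proposition}
\label{prop:het}
Let agent $i$ have its own pair $(A_i,B_i)$, satisfying the assumptions of \S\ref{sec:setup}. With $r=0$, Algorithm~\ref{alg:main} still gives $J(\pi_k)\to J_0$, and $J_0\le(1+w)J^*$. For every fixed $r$, the supremum of $J_r/J^*$ over such networks equals $1+w$.
\end{proposition}

\begin{proof}
For $r=0$, the proofs of convergence and of the formula for $J_0$ treat one agent at a time. Thus $J_0$ is the sum over $j$ of the optimal expected costs of agent $j$ with weights $(Q+d_jS,R)$. The centralized value function is quadratic, so $J^*$ is the sum over $j$ of the optimal expected network costs from $e_j\otimes x_0^{(j)}$. Since $Q\succeq S$, for all $x$ and $y$,
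\[
y^\top Qy+w_{ij}(x-y)^\top S(x-y)\ge\frac{w_{ij}}{1+w}\,x^\top Sx.
\]
Summing over the neighbors of $j$ shows that the network stage cost is at least $1/(1+w)$ times the stage cost of agent $j$ with weights $(Q+d_jS,R)$. Hence $J_r\le J_0\le(1+w)J^*$.

For the lower bound, take layers numbered $0,\dots,r+1$, of sizes $1,p^3,p^2,\dots,p^2$. Join all pairs of nodes in consecutive layers with weight $w$. Let $j$ be the node in layer $0$, with $\Sigma_j=\diag(1,0)$, and let the other covariances vanish. Give agent $i$ the plant \eqref{eq:test} with parameter $s_i$; rescaling its input moves $s_i$ from $R$ into $B_i$. If $y$ is the vector of the states $\eta_1^{(i)}$ in response to $\xi_0^{(j)}=1$, and later inputs are zero, the cost is
\[
y^\top(I+\cL)y+s_j(y_j-1)^2+\sum_{i\ne j}s_iy_i^2.
\]
Its minimum over all $y$ is $J^*$. By the projection argument of Lemma~\ref{lem:value}, $J_r$ is at least its minimum over those $y$ that vanish on layer $r+1$.

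Let $s_j\to\infty$ and $s_i\to0$ for $i\ne j$. Taking $y_j=1$ and $y_i=w/(1+w)$ elsewhere gives $\limsup J^*\le1+wp^3/(1+w)+rp^2$. The layers form a series circuit with one conductance $wp^3$ and $r$ conductances of at least $wp^4$. Hence $\liminf J_r\ge wp^3/(1+r/p)$. The quotient of the two bounds tends to $1+w$ as $p\to\infty$.
\end{proof}

So the decay in $r$ in Theorem~\ref{thm:main} depends on the agents being identical. For different agents, no fixed number of rounds improves the worst case.

\begin{proposition}
\label{prop:any}
Let the agents be identical, let $b\ge1+\lambda_{\max}(\cL)$, and put $\kappa=(1+\sqrt b)^2/(4\sqrt b)$. From every initial state, the common gain $K(\sqrt b-1)$ costs at most $\kappa$ times the centralized optimum. On the complete graph with unit weights and $b=N+1\ge3$, there are a plant and a Gaussian initial law for which every $0$-local policy has cost at least $\kappa J^*$.
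\end{proposition}

\begin{proof}
After diagonalizing $\cL$, it suffices to consider one agent with $q=1+\lambda\in[1,b]$. Put $a=\sqrt b$. The minimizer of \eqref{eq:svd} for $1+\lambda=a$ is $v_l=-a\sigma_lc_l/(1+a\sigma_l^2)$. Evaluated with $1+\lambda=q$, its $l$th term is $c_l^2(q+a^2\sigma_l^2)/(1+a\sigma_l^2)^2$. This equals the least possible $l$th term multiplied by
\[
1+\frac{\sigma_l^2(q-a)^2}{q(1+a\sigma_l^2)^2}\le\frac{(q+a)^2}{4aq}\le\kappa.
\]
The minimizer is generated by $u_t=K_{k-1-t}(a-1)x_t$. Letting $k\to\infty$ and applying Fatou's lemma proves the upper bound.

For the lower bound, use \eqref{eq:test} with $s=a$. Let $\eta_0^{(i)}=0$, and let the $\xi_0^{(i)}$ be jointly Gaussian with mean zero, unit variance and common correlation $\varrho$, where $1+(N-1)(1-\varrho)=a$. Only the first inputs matter, so this is a static team problem. Radner's theorem \cite{radner} states that a static team with zero-mean Gaussian data, linear observations and a quadratic cost that is strictly convex in the decisions has a unique optimal policy, which is linear. By symmetry, $\eta_1^{(i)}=c\,\xi_0^{(i)}$ with a common $c$. The least $0$-local cost per agent is therefore $\min_c\{ac^2+s(1-c)^2\}=\sqrt b/2$.

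The eigenvalue $N$ of $\cL$ carries the fraction $\theta=(a-1)/(b-1)$ of the total variance, and the eigenvalue $0$ carries the rest. So the centralized cost per agent is $s[(1-\theta)g_s(0)+\theta g_s(N)]=2b/(1+\sqrt b)^2$. The quotient of the two costs is $\kappa$.
\end{proof}

The gain in Proposition~\ref{prop:any} is learned by running Algorithm~\ref{alg:main} with $\Lambda_i=\{\sqrt b-1\}$.

\subsection{Computational Saving}

For $r=0$, one iteration takes $\mathcal O((n+m)^3)$ operations per agent and requires no new data and no messages. An unstructured iteration on the stacked system takes $\mathcal O(N^3(n+m)^3)$ operations, so the total work is smaller by a factor of order $N^2$. For $r\ge1$, the work of agent $i$ per iteration is multiplied by $|\Lambda_i|\le1+\sum_{j\in\cB_i}|\cB_j|$. Table~\ref{tab:loss} lists the largest possible loss in performance.

\begin{table}[H]
\centering
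\begin{tabular}{|c||c|c|c|c|c|}
\hline
Rounds $r$ & 0 & 1 & 2 & 3 & 4\\
\hline
Loss at most (\%) & 8 & 3.13 & 0.93 & 0.40 & 0.20\\
\hline
\end{tabular}
\caption{Bounds on $J_r/J^*-1$ from Theorem~\ref{thm:main}, for all plants and all graphs with unit weights.}
\label{tab:loss}
\end{table}

%=================================
\section{Example}
\label{sec:example}

Consider $N$ copies of \eqref{eq:test} with $s=2$ and $\Sigma_i=\diag(1,0)$, on the complete graph with unit weights. The limit $K(0)$ of \cite{am} applies $v_0=-\xi_0/3$. The limit of Algorithm~\ref{alg:main} with $r=0$ applies $v_0=-N\xi_0/(N+2)$. A common rule $v_0=-c\,\xi_0$ costs $N(1-c)^2+2c^2$ per agent. Together with the equality case of \eqref{eq:star}, this gives
\[
\frac{J(K(0))}N=\frac{4N+2}9,\qquad\frac{J_0}N=\frac{2N}{N+2},\qquad\frac{J^*}N=\frac{2(3N+1)}{3(N+3)}.
\]
Table~\ref{tab:example} evaluates these formulas. Both learned controllers use only the agent's own state. The cost ratio of the first grows linearly in $N$, while that of the second peaks at $27/25$ on the triangle.

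\begin{table}[H]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$N$ & 2 & 3 & 6 & 20 & 100\\
\hline
$J(K(0))/J^*$ & 1.19 & 1.40 & 2.05 & 5.15 & 22.93\\
\hline
$J_0/J^*$ & 1.071 & 1.080 & 1.066 & 1.028 & 1.006\\
\hline
\end{tabular}
\caption{Cost of the two communication-free controllers relative to the centralized optimum.}
\label{tab:example}
\end{table}

%=================================
\section{Conclusion}
\label{sec:conclusion}

For identical decoupled agents with independent zero-mean initial states, adding the degree term $d_iS$ to the local state weight makes $Q$-learning converge to the best communication-free controller. With unit weights, this controller is never more than $8\%$ from the centralized optimum, and that figure cannot be lowered. For $r$ rounds of communication, we determined the worst-case loss up to an absolute constant for bounded weights, and exactly for unrestricted weights.

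Three questions remain open. The first is the exact constant for bounded weights when $r\ge1$. The second is the corresponding ratio when neighbors communicate at every time step. The third is the sample complexity with noisy data, which our learning analysis does not cover; the bounds on $J_r/J^*$ do not depend on how the gains are learned.

%=================================
\end{document}
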